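# $\ell_p$-Regularized Least Squares $(0<p<1)$ and the Price of Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $0<p<1$, Yukawa and Amari showed that the solution path of $\ell_p$-penalized least squares is a proper subset of the path of $\ell_p$-constrained least squares. We ask how much prediction accuracy is lost with the missing part. Under Gaussian noise, we study the worst-case ratio between the risks of the two optimally tuned estimators, over all signals and all designs with $n$ variables and Gram condition number at most $\kappa$. For fixed $\kappa$, the ratio has order $(\log n)^{\min\{1,\,2-2p\}}$, and this order is attained on every design. Once $\kappa$ exceeds a fixed power of $\log n$, the ratio has order $m\log(en/m)$, where $m=\min\{n,\kappa^{p/(2-p)}\}$. The lower bounds hold against the best point of the entire penalized path. In particular, for every $p<1$ the constrained estimator can have bounded risk while no point of the penalized path improves on ordinary least squares by more than a constant factor.

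## I. Introduction

This paper compares the statistical accuracy of the two standard forms of $\ell_p$ regularization, $0<p<1$. We work with the linear model
$$y=X^{\sf T}\beta_o+v\in\mathbb R^d,\qquad v\sim N(0,\sigma^2I),$$
where $X=[x_1\ \cdots\ x_n]^{\sf T}\in\mathbb R^{n\times d}$ and $G:=XX^{\sf T}$ is nonsingular. Put
$$\varphi(\beta):=\tfrac12\|X^{\sf T}\beta-y\|^2,\qquad \psi_p(x):=\tfrac1p|x|^p,\qquad F_p(\beta):=\sum_i\psi_p(\beta_i).$$
The constrained and penalized problems are
$$(\mathcal P_c^p)\quad\text{minimize }\varphi(\beta)\ \text{ subject to }F_p(\beta)\le c,$$
$$(\mathcal L_\lambda^p)\quad\text{minimize }f_\lambda(\beta):=\varphi(\beta)+\lambda F_p(\beta).$$
Their global minimizers, collected over all $c\ge0$ and all $\lambda\ge0$, form the *$\mathcal P$-path* and the *$\mathcal L$-path*.

For $p=1$ the two paths coincide. For $p<1$, Yukawa and Amari [1, Theorem 1] proved that the $\mathcal L$-path is a proper subset of the $\mathcal P$-path. Related deterministic comparisons are given by Chen, Lu and Pong [2] and, for $p=0$, by Nikolova [3]. These results leave open whether the omitted points include any good estimators.

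The statistical literature mostly treats one formulation at a time. Minimax properties of the constrained estimator are established in [4], [5], and the penalized estimator is analyzed in [6], [7]. For convex regularizers, the two forms are compared at low noise in [8]. Two works are closest to our question. Shen, Pan, Zhu and Zhou [9] prove selection consistency of constrained $\ell_0$ and truncated $\ell_1$ methods under slightly weaker assumptions than they use for the penalized versions. Zhang, Wainwright and Jordan [10] give prediction lower bounds for separable penalties. When the penalty is nonconvex, their bounds concern bad *local* minima and leave the global path unrestricted. To our knowledge, no unbounded gap between the optimally tuned global solutions of $(\mathcal P_c^p)$ and $(\mathcal L_\lambda^p)$ has been shown before.

We prove such a gap, with matching upper bounds, in three parts. The first part (Section II) defines the risk ratio and gives an oracle inequality for $(\mathcal L_\lambda^p)$.

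The second part (Section III) treats well-conditioned designs. There the gap is logarithmic, is caused by shrinkage bias, and changes its form at $p=1/2$.

The third part (Section IV) treats ill-conditioned designs. There the gap is polynomial in the condition number, because a single jump of the $\mathcal L$-path can pass over all accurate estimators.

## II. Risks of the Two Solution Paths

### A. Definitions

The loss of $\beta$ is $\mathcal E(\beta):=\sigma^{-2}\|X^{\sf T}(\beta-\beta_o)\|^2$. For fixed $c$ and $\lambda$, let $\beta_c^*$ and $\beta_\lambda^*$ be the global minimizers. They are almost surely unique, since their fitted values are subgradients of a finite convex function of $y$.

**Definition 1 (Risks).** The optimally tuned risks are
$$R_{\mathcal P}:=\inf_{c\ge0}\mathbb E\,\mathcal E(\beta_c^*),\qquad R_{\mathcal L}:=\inf_{\lambda\ge0}\mathbb E\,\mathcal E(\beta_\lambda^*).$$
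The path risks are
$$D_{\mathcal P}:=\mathbb E\inf_{\beta\in\mathcal P\text{-path}}\mathcal E(\beta),\qquad D_{\mathcal L}:=\mathbb E\inf_{\beta\in\mathcal L\text{-path}}\mathcal E(\beta).$$

A path risk is a lower bound for every tuning rule, even one that sees both $y$ and $\beta_o$. The ordinary least squares (OLS) solution has risk $n$, so
$$D_{\mathcal P}\le R_{\mathcal P},\qquad D_{\mathcal P}\le D_{\mathcal L}\le R_{\mathcal L}\le n.$$
For $p=1$ one has $D_{\mathcal L}=D_{\mathcal P}\le R_{\mathcal P}$.

**Definition 2 (Price of penalization).** Let
$$\rho_p(n,\kappa):=\sup\frac{R_{\mathcal L}}{1+R_{\mathcal P}},$$
where the supremum is over all $\beta_o\in\mathbb R^n$ and all designs whose Gram matrix $G$ has condition number at most $\kappa$.

The added $1$ is the risk of estimating a single parameter.

### B. Conventions

Rescaling $y$ or $X$ only rescales and reparametrizes the paths, and the noise outside the range of $X^{\sf T}$ plays no role. We therefore take $\sigma=1$, $d=n$ and, except in Section IV-C,
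$$\kappa^{-1}I\preceq G\preceq I.\tag{1}$$
Write $\theta_i$ for the entries of $\beta_o$, and put $w:=Xv\sim N(0,G)$. To a vector $\beta$ we associate
$$\Delta:=\beta-\beta_o,\qquad h:=X^{\sf T}\Delta,\qquad r:=-\nabla\varphi(\beta)=w-G\Delta.$$
Thus $\mathcal E(\beta)=\|h\|^2$, and (1) gives $\|\Delta\|^2\le\kappa\mathcal E(\beta)$ and $\|G\Delta\|^2\le\mathcal E(\beta)$.

Let $\Lambda:=\log n$, $q:=\min\{2,1/p\}$, and $Q(t):=\mathbb P(|N(0,1)|>t)\le e^{-t^2/2}$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $p$, except that in Section III they may also depend on $\kappa$. Throughout, $n$ is sufficiently large in terms of the same parameters.

We use subadditivity of $|x|^p$, the inequality $\|\cdot\|_1\le\|\cdot\|_p$, and
$$|x|^p-|x'|^p\le|x|^{p-1}|x-x'|\quad(x\ne0),\qquad \min\{1,z\}^{1/p}\le z^q\quad(z\ge0).\tag{2}$$
For $c=F_p(\beta_o)$, the vector $\beta_o$ is feasible, so $\beta_c^*$ satisfies
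$$\tfrac12\|h\|^2\le v^{\sf T}h=w^{\sf T}\Delta.\tag{3}$$
In particular $\|h\|\le2\|v\|$. By Cauchy–Schwarz, an event of probability at most $n^{-3}$ contributes $O(1)$ to the risk of this estimator.

### C. An Oracle Inequality for $(\mathcal L_\lambda^p)$

The next two lemmas follow the usual pattern of Gaussian model selection [11] and concave regularization [6].

**Lemma 1 (Noise bounds).**

(a) *Let $V$ be a fixed subspace, and let $P_{V,S}$ be the orthogonal projection onto $V+\operatorname{span}\{x_i:i\in S\}$. For $u>0$,*
$$\mathbb E\max_S\big(\|P_{V,S}v\|^2-4u|S|\big)\le2\dim V+6ne^{-u}.$$

(b) *Fix an index set $H$ and $t>0$. There is a random variable $Z\ge0$ with $\mathbb EZ\lesssim|H|+ne^{-t^2/6}$ such that, for all $\delta\in\mathbb R^n$,*
$$v^{\sf T}X^{\sf T}\delta\le\tfrac18\|X^{\sf T}\delta\|^2+2\sum_{i\notin H}\min\{t|\delta_i|,t^2\}+Z.$$

*Proof:* (a) A projection $P$ of rank $j$ has $\mathbb Ee^{\|Pv\|^2/4}=2^{j/2}$. By Jensen's inequality, the left side is at most $4\log\big[2^{\dim V/2}(1+\sqrt2e^{-u})^n\big]$, which gives the claim.

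(b) Take $V=\operatorname{span}\{x_i:i\in H\}$ and $S=\{i\notin H:|\delta_i|>t\}$. Let $\delta'$ be the part of $\delta$ outside $H\cup S$. Then
$$v^{\sf T}X^{\sf T}(\delta-\delta')\le\|P_{V,S}v\|\big(\|X^{\sf T}\delta\|+\|\delta'\|\big)\le3\|P_{V,S}v\|^2+\tfrac18\|X^{\sf T}\delta\|^2+\|\delta'\|^2.$$
Moreover, $\|\delta'\|^2\le t\|\delta'\|_1$ and $w^{\sf T}\delta'\le t\|\delta'\|_1+t\sum_i(|w_i|-t)_+$. The inequality therefore holds with
$$Z:=\max_S\big(3\|P_{V,S}v\|^2-2t^2|S|\big)+t\sum_i(|w_i|-t)_+.$$
Its mean is bounded using (a) with $u=t^2/6$, together with $t\int_t^\infty Q\le e^{-t^2/2}$. $\Box$

**Lemma 2 (Oracle inequality).** *For every deterministic $\bar\beta$, every index set $H$ and every $t>0$,*
$$R_{\mathcal L}\lesssim\mathcal E(\bar\beta)+|H|+ne^{-t^2/6}+t^{2-p}\sum_{i\notin H}|\bar\beta_i|^p+\Xi,$$
*where*
$$\Xi:=\min\Big\{\kappa^{p/(2-p)}t^2|H|,\ \ \kappa t^{4-2p}\sum_{i\in H}|\bar\beta_i|^{2p-2}\Big\}.$$

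*Proof:* Take $\lambda=2pt^{2-p}$, $\beta=\beta_\lambda^*$, $\delta=\beta-\bar\beta$ and $U=\|X^{\sf T}\delta\|$. Combine $f_\lambda(\beta)\le f_\lambda(\bar\beta)$ with Lemma 1(b). For $i\notin H$ we have $\min\{t|\delta_i|,t^2\}\le t^{2-p}(|\beta_i|^p+|\bar\beta_i|^p)$, so
$$\tfrac12\mathcal E(\beta)\le\tfrac12\mathcal E(\bar\beta)+\tfrac18U^2+Z+4t^{2-p}\sum_{i\notin H}|\bar\beta_i|^p+2t^{2-p}\sum_{i\in H}\big(|\bar\beta_i|^p-|\beta_i|^p\big).$$
By subadditivity and Hölder's inequality, the last sum is at most $|H|^{1-p/2}(\kappa U^2)^{p/2}$. By (2), it is also at most $\sqrt\kappa\,U\big(\sum_H|\bar\beta_i|^{2p-2}\big)^{1/2}$. Young's inequality then bounds the last term by $U^2/16+C\Xi$. Use $U^2\le2\mathcal E(\beta)+2\mathcal E(\bar\beta)$ and take expectations. $\Box$

## III. Well-Conditioned Designs

### A. A Transition at $p=1/2$

**Theorem 1 (Sharp comparison for fixed $\kappa$).** *Let $\alpha:=\max\{0,2p-1\}$. The following statements hold for every design with condition number at most $\kappa$.*

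(a) *For every $\beta_o$, with $R:=1+D_{\mathcal P}$,*
$$R_{\mathcal L}\lesssim R+R^\alpha(\log n)^{1-\alpha}.$$

(b) *For every $R\in[1,\log n]$, there is a $\beta_o$ with one nonzero entry such that*
$$R_{\mathcal P}\lesssim R,\qquad D_{\mathcal L}\gtrsim R^\alpha(\log n)^{1-\alpha}.$$

*Consequently, $\rho_p(n,\kappa)\asymp(\log n)^{\min\{1,\,2-2p\}}$.*

No sparsity is assumed in (a). The following example, which is not used in the proof, shows where $1/2$ comes from.

**Example 1 (Leaving a breakpoint).** Let $X=I$, $y=[M,t]^{\sf T}$ with $M>t>0$, and $c=\psi_p(M)$. Regard $M$ as signal and $t$ as noise, and start from the breakpoint $[M,0]^{\sf T}$. Shrinking the first coordinate by a small $s$ raises $\varphi$ by $s^2/2$. It frees enough of the constraint for a second coordinate of order $s^{1/p}$, which lowers $\varphi$ by order $s^{1/p}$. This exchange pays when $p>1/2$ and does not pay when $p<1/2$.

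The penalized problem behaves differently. To keep the second coordinate at zero it needs $\lambda\gtrsim t^{2-p}$, and this shrinks the first coordinate for every $p$.

The conflict between fitting noise and shrinking signal is used in [5] for the convex range $1<p<2$.

### B. Two Properties of the $\mathcal P$-Path

**Lemma 3 (Sign property).** *Let $\beta$ lie on the $\mathcal P$-path. If $\theta_iw_i\le0$ and $|\Delta_i|<|\theta_i|$, then*
$$|(G\Delta)_i|=|w_i|+|r_i|.$$
*Moreover, $\#\{i:|\theta_i|\ge1\}\lesssim D_{\mathcal P}$.*

*Proof:* We have $r_i\beta_i\ge0$, since otherwise shrinking $\beta_i$ would lower both $\varphi$ and $F_p$. Under the hypotheses, $\beta_i$ has the sign of $\theta_i$. Hence $w_ir_i\le0$, and the identity follows from $(G\Delta)_i=w_i-r_i$.

It follows that every point of the path satisfies
$$\sum_{i:|\theta_i|\ge1}\min\{1,w_i^2\}\,\mathbf 1\{\theta_iw_i\le0\}\le\|\Delta\|^2+\|G\Delta\|^2\le(\kappa+1)\mathcal E(\beta).$$
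The left side does not depend on $\beta$, and each summand has mean $\gtrsim1$. Take the infimum over the path and then expectations. $\Box$

For $t>0$, define
$$b_i:=\min\{|\theta_i|,\ t^{2-p}|\theta_i|^{p-1}\},\qquad B^2:=\sum_ib_i^2,\tag{4}$$
with $b_i=0$ when $\theta_i=0$. The quantity $B^2$ will bound the squared bias of the penalized estimator. The next lemma controls it through the optimality of a point on the $\mathcal P$-path.

**Lemma 4 (Exchange inequality).** *Let $\beta$ lie on the $\mathcal P$-path, with $\mathcal E(\beta)\le4R$. Suppose that the set*
$$\mathcal I:=\{i:\theta_i\ne0,\ \theta_iw_i\le0,\ |\Delta_i|\le|\theta_i|/2\}$$
*satisfies $\sum_{\mathcal I}b_i^2\ge B^2/4>0$, and that $|r_j|\ge u/2$ for $N$ indices $j$. For $0<x\le u/4$, put $s:=8Nx^pt^{2-p}/(pB^2)$. Then either $s>1/2$ or*
$$\tfrac14Nux\le2sB\sqrt R+s^2B^2.$$

*Proof:* Assume $s\le1/2$. For each $i\in\mathcal I$, move $\beta_i$ toward zero by $sb_i\le|\beta_i|$. Since $|\beta_i|\le2|\theta_i|$, we have $|\beta_i|^{p-1}\ge t^{p-2}b_i/2$. By concavity, $F_p$ decreases by at least
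$$s\sum_{\mathcal I}|\beta_i|^{p-1}b_i\ge\tfrac18st^{p-2}B^2=N\psi_p(x).$$
Next, add $x\operatorname{sgn}(r_j)$ to each of the $N$ given coordinates. By subadditivity, $F_p$ increases by at most $N\psi_p(x)$, whether or not these coordinates are active.

The new point is feasible, so $\varphi$ has not decreased. Since $G\preceq I$,
$$0\le s\sum_{\mathcal I}|r_i|b_i-\tfrac12Nux+s^2B^2+Nx^2.$$
Lemma 3 gives $\sum_{\mathcal I}r_i^2\le\|G\Delta\|^2\le4R$, and $Nx^2\le Nux/4$. The claim follows by Cauchy–Schwarz. $\Box$

### C. Proof of Theorem 1

By (1), $w$ is distributed as the sum of an $N(0,\kappa^{-1}I)$ vector and an independent vector. Condition on the latter. Shifting a centered Gaussian can only increase its two-sided tail, so
$$\#\{j:|w_j|\ge u\}\ \text{ stochastically dominates }\ \operatorname{Bin}\big(n,Q(u\sqrt\kappa)\big).\tag{5}$$

*Proof of (a):* Since $R_{\mathcal L}\le n$, we may assume that $n/R$ exceeds a large constant. Put
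$$t^2:=6\log(n/R),\qquad u:=t/\sqrt{6\kappa}.$$
Then $u\ge4$ and $nQ(u\sqrt\kappa)\ge100R$. Apply Lemma 2 with $H=\{i:|\theta_i|>t\}$ and with $\bar\beta$ the restriction of $\beta_o$ to $H$. Lemma 3 gives $|H|\lesssim R$, so
$$R_{\mathcal L}\lesssim R+B^2.\tag{6}$$
It remains to bound the deterministic number $B^2$. We may assume $B^2\ge64\kappa R$.

Consider three events.

1. $\sum_{\theta_iw_i\le0}b_i^2\ge B^2/2$. This has probability at least $1/2$, by the symmetry $w\mapsto-w$.
2. Some $\beta$ on the $\mathcal P$-path has $\mathcal E(\beta)\le4R$. This has probability at least $3/4$, by Markov's inequality.
3. At least $2R$ indices have $|w_j|\ge u$. This has probability at least $7/8$, by (5) and Chebyshev's inequality.

Fix an outcome in their intersection, and such a $\beta$. The indices with $|\Delta_i|>|\theta_i|/2$ contribute at most $4\|\Delta\|^2\le16\kappa R\le B^2/4$ to $B^2$. Hence $\sum_{\mathcal I}b_i^2\ge B^2/4$. At most $16R/u^2\le R$ indices have $|(G\Delta)_j|>u/2$, so at least $R$ indices have $|r_j|\ge u/2$. Lemma 4 thus applies to every positive integer $N\le R$.

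Choose $N$ and $x\le u/4$ so that $Y:=Nux/4\gtrsim R$, and put $A:=Nx^pt^{2-p}\ge Y$. The first alternative of Lemma 4 gives $B^2\lesssim A\le A^2/Y$. The second gives $sB\gtrsim\sqrt Y$, and hence also $B^2\lesssim A^2/Y$. In both cases,
$$B^2\lesssim Nx^{2p-1}t^{3-2p}.$$
The choice $N=\lceil R/t^2\rceil$, $x=u/4$ yields $B^2\lesssim R+t^2$. This suffices when $p\le1/2$ or $R>t^2$. In the remaining case, the choice $N=1$, $x=uR/(4t^2)$ yields $B^2\lesssim R^{2p-1}t^{4-4p}$. Since $t^2\le6\Lambda$, (6) proves (a).

*Proof of (b):* Let $\beta_o=Me_1$, where
$$M:=12\kappa\sqrt\Lambda\,(\Lambda/R)^{\alpha/(2-2p)}.$$

First take $c=F_p(\beta_o)$ and $\beta=\beta_c^*$. By feasibility and (2),
$$\sum_{i\ge2}|\beta_i|^p\le M^p\min\{1,|\Delta_1|/M\},\qquad\text{so}\qquad\sum_{i\ge2}|\beta_i|\le M^{1-q}|\Delta_1|^q.$$
With probability at least $1-n^{-3}$ we have $\|w\|_\infty\le3\sqrt\Lambda$. On this event, writing $\mathcal E=\mathcal E(\beta)$, (3) gives
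$$\tfrac12\mathcal E\le|w_1|\sqrt{\kappa\mathcal E}+3\sqrt\Lambda\,M^{1-q}(\kappa\mathcal E)^{q/2}.$$
If $p\le1/2$, the last term equals $\mathcal E/4$. If $p>1/2$, Young's inequality bounds it by
$$\mathcal E/4+C(\Lambda^{p/2}M^{p-1})^{2/\alpha}\le\mathcal E/4+C'R.$$
Thus $\mathcal E\lesssim w_1^2+R$ on this event, and $R_{\mathcal P}\lesssim R$.

For the penalized path, put $u:=\sqrt{\Lambda/\kappa}$. By (5), the event $\{w_1\le0,\ \|w\|_\infty\ge u\}$ has probability at least $1/4$. On this event, let $\beta$ solve $(\mathcal L_\lambda^p)$ for any $\lambda$. If $\mathcal E(\beta)\ge u^2/4$, then $\mathcal E(\beta)\gtrsim\Lambda\ge R^\alpha\Lambda^{1-\alpha}$.

Otherwise some $|r_j|\ge u/2$. Adding $(u/2)\operatorname{sgn}(r_j)$ to $\beta_j$ lowers $\varphi$ by at least $u^2/8$ and raises $F_p$ by at most $\psi_p(u/2)$. Optimality therefore forces $\lambda\gtrsim\Lambda^{1-p/2}$. Also $|\Delta_1|\le\sqrt\Lambda/2\le M/2$, so $M/2\le\beta_1\le2M$, and stationarity gives $r_1=\lambda\beta_1^{p-1}$. As $w_1\le0$,
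$$\mathcal E(\beta)\ge(w_1-r_1)^2\ge\lambda^2(2M)^{2p-2}\gtrsim R^\alpha\Lambda^{1-\alpha}.$$
This proves (b). The formula for $\rho_p$ follows from (a), and from (b) with $R=1$. $\Box$

## IV. Ill-Conditioned Designs

### A. Dependence on the Condition Number

From now on, constants depend on $p$ alone.

**Theorem 2 (Sharp price for large $\kappa$).** *Let $m:=\min\{n,\kappa^{p/(2-p)}\}$, and suppose that $\kappa\ge(\log n)^{8/(p^2(1-p))}$. Then*
$$\rho_p(n,\kappa)\asymp m\log(en/m).$$
*Moreover, there are a design with $\|x_i\|=1$ and condition number at most $\kappa$, and a $\beta_o$ with two nonzero entries, such that*
$$R_{\mathcal P}\lesssim1,\qquad D_{\mathcal L}\gtrsim m\log(en/m).$$

For $\kappa\ge n^{(2-p)/p}$, the best point of the $\mathcal L$-path thus has the same order of risk as OLS.

The assumption on $\kappa$ enters only through the inequalities
$$\kappa^{p/2}\Lambda^2\le\kappa^{p/(2-p)},\qquad m\ge\Lambda^{8/(1-p)}.\tag{7}$$

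### B. Support Size of the Constrained Solution

For the upper bound we show that an accurate constrained estimator must be sparse. The tool is a localized form of a known fact: for projections onto closed sets, the expected divergence in Stein's formula is a lower bound for the degrees of freedom [12]. We give a direct proof.

**Lemma 5 (Degrees of freedom).** *Fix $c$ and an index set $H$. Let $P_H$ be the projection onto $V_H:=\operatorname{span}\{x_i:i\in H\}$. For $\beta=\beta_c^*$ and $S=\operatorname{supp}(\beta)$,*
$$\mathbb E|S\cap H|\le1+\mathbb E\,h^{\sf T}P_Hv.$$

*Proof:* The function
$$\Phi(v):=\max_{F_p(\beta)\le c}\big(v^{\sf T}h-\tfrac12\|h\|^2\big)$$
is convex and Lipschitz. Almost everywhere, its gradient is the maximizing $h$. At the maximizer, let
$$T:=\{X^{\sf T}\delta:\operatorname{supp}(\delta)\subset S,\ \nabla_SF_p(\beta)^{\sf T}\delta_S=0\}.$$
Then $\dim(T\cap V_H)\ge|S\cap H|-1$.

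Near $\beta$, the function $F_p$ is concave on the coordinate plane of $S$. Hence $h+g$ comes from a feasible point for every small $g\in T$, and optimality gives $v-h\perp T$. Choosing $g=P_T\xi$, we obtain
$$\Phi(v+\xi)-\Phi(v)-h^{\sf T}\xi\ge\tfrac12\|P_T\xi\|^2\quad\text{for all sufficiently small }\xi.$$
The left side is nonnegative for every $\xi$.

Take $\xi=\sqrt s\,P_Hv'$, where $v'$ is an independent copy of $v$. Then $\mathbb Eh^{\sf T}\xi=0$, and $v+\xi$ has the law of $v+(\sqrt{1+s}-1)P_Hv$. Divide by $s$ and let $s\downarrow0$. By dominated convergence, the mean of the left side tends to $\frac12\mathbb Eh^{\sf T}P_Hv$. By Fatou's lemma, this limit is at least
$$\tfrac12\mathbb E\operatorname{tr}(P_TP_H)\ge\tfrac12\mathbb E\dim(T\cap V_H).\qquad\Box$$

**Lemma 6 (Upper bound).** *For every $\kappa\ge1$ with $m<n$,*
$$\rho_p(n,\kappa)\lesssim m\log(en/m)+\kappa^{p/2}\Lambda^2.$$

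*Proof:* Fix $c$. Put $R:=1+\mathbb E\,\mathcal E(\beta_c^*)$, $S:=\operatorname{supp}(\beta_c^*)$ and $H:=\{i:\theta_i^2\ge\kappa\}$. Each index of $H\setminus S$ contributes at least $\kappa$ to $\|\Delta\|^2\le\kappa\|h\|^2$, so $\mathbb E|H\setminus S|\le R-1$. Lemma 5 and Cauchy–Schwarz give $|H|\le R+\sqrt{|H|R}$. Hence $|H|\le3R$.

Next apply Lemma 5 to the full index set. The vector $h$ lies in the span of $X^{\sf T}\beta_o$ and $\{x_i:i\in S\}$. Lemma 1(a), with $V=\operatorname{span}\{X^{\sf T}\beta_o\}$ and $u=\Lambda$, therefore gives
$$\mathbb E|S|\le1+\mathbb E\,v^{\sf T}h\le1+C\sqrt{R\,(1+\Lambda\,\mathbb E|S|)}.$$
Thus $\mathbb E|S|\lesssim R\Lambda$.

By Markov's inequality, some realization $\bar\beta$ of $\beta_c^*$ has $\mathcal E(\bar\beta)\lesssim R$ and $O(R\Lambda)$ nonzero entries. Since $\theta_i^2<\kappa$ outside $H$, we have $\sum_{i\notin H}\bar\beta_i^2\lesssim\kappa R\Lambda$. Hölder's inequality yields
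$$\sum_{i\notin H}|\bar\beta_i|^p\lesssim\kappa^{p/2}R\Lambda.$$
Apply Lemma 2 to this fixed vector, with $t^2=6\log(en/m)$ and the first option in $\Xi$. The result is $R_{\mathcal L}\lesssim R\,(mt^2+\kappa^{p/2}\Lambda^2)$. Take the infimum over $c$. $\Box$

### C. A Design with a Decoy Variable

In the construction below, the signal uses two variables. A third variable nearly reproduces it at a smaller $\ell_p$ cost, and all other variables can fit only noise. A variable correlated with both parts of a 2-sparse signal was used against the Lasso by Foygel and Srebro [13]. Here the parameters are balanced so that $(\mathcal L_\lambda^p)$ jumps to the decoy just before $\lambda$ is large enough to suppress the noise.

*Scalar problem.* Let
$$\Gamma_\lambda(z):=\max_x\big(zx-\tfrac12x^2-\lambda\psi_p(x)\big),$$
and let $\tau(\lambda)$ be the largest $z$ with $\Gamma_\lambda(z)=0$. By scaling, $\tau(\lambda)$ is a positive constant times $\lambda^{1/(2-p)}$. Every maximizer has $|x|\le|z|$, so
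$$\Gamma_\lambda(z)\le(|z|-\tau(\lambda))_+|z|\le(z^2-\tau(\lambda)^2)_+.\tag{8}$$
If $|z|>\tau(\lambda)$, every maximizer is nonzero. It then satisfies $|z|-|x|=\lambda|x|^{p-1}$ and $\lambda(1-p)|x|^{p-2}\le1$, whence
$$|x|\ge\tfrac{1-p}{2-p}|z|.\tag{9}$$

*Parameters.* Let $\varepsilon:=(1-p)/5$, and fix $K$ with $(1+\varepsilon)(18/K)^{(1-p)/2}\le1/2$. Let $k:=\eta m$, where the constant $\eta\in(0,1/10]$ is chosen below. Define $t$ and $\lambda_0$ by
$$(n-3)Q(t)=k,\qquad\tau(\lambda_0)=t.$$
Then $t\ge1$, $t^2\asymp\log(en/m)\lesssim\Lambda$, and $\lambda_0\asymp t^{2-p}$. Define $\omega$, $M$, $W$ and $\gamma$ by
$$\lambda_0\omega=Kkt^2,\qquad\varepsilon\psi_p(M)=\omega,\qquad W=Kk(t^2+1),\qquad\gamma=\sqrt{2W}/M.$$
Thus $M\asymp k^{1/p}t$ and $\gamma^2\asymp k^{1-2/p}$, with constants independent of $\eta$. In particular, $\gamma\le1/2$ for large $n$.

Choose $a_1,a_2>0$ with
$$a_1^2+a_2^2=1-\gamma^2,\qquad a_1^p+a_2^p=1+\varepsilon.$$
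This is possible by continuity. On the given circle, $a_1^p+a_2^p$ is below $1$ at an axis and at least $\sqrt{3/2}>1+\varepsilon$ at the diagonal. Necessarily $a_i^p\ge\varepsilon$.

*Design and signal.* Set
$$x_3:=a_1e_1+a_2e_2+\gamma e_3,\qquad x_i:=e_i\ \ (i\ne3),\qquad\beta_o:=M(a_1e_1+a_2e_2).$$
The eigenvalues of $G$ are $1$ and $1\pm\sqrt{1-\gamma^2}$. Its condition number is at most $4/\gamma^2\lesssim k^{(2-p)/p}\le\eta^{(2-p)/p}\kappa$. We fix $\eta$ so small that the condition number is at most $\kappa$.

*The basic estimate.* Put $c:=F_p(\beta_o)$. For any $\beta$, let $s:=\beta_3/M$. Then
$$\beta_i=Ma_i(1-s)+h_i\ \ (i=1,2),\qquad h_3=s\sqrt{2W},\qquad h_i=\beta_i\ \ (i\ge4).$$
For every real $s$,
$$(1+\varepsilon)(1-|1-s|^p)-|s|^p\le\varepsilon s^2.$$
Indeed, the left side is at most $0$ for $s\le0$ and at most $\varepsilon$ for $s\ge1$. For $0<s<1$, use $(1-s)^p\ge1-s$ and $s^p\ge s+(1-p)s(1-s)$. Together with subadditivity, this gives
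$$c-\sum_{i\le3}\psi_p(\beta_i)\le\omega s^2+\psi_p(h_1)+\psi_p(h_2).$$
Consequently,
$$f_\lambda(\beta_o)-f_\lambda(\beta)=J_\lambda(\beta_1,\beta_2,\beta_3)+\sum_{i\ge4}\big(v_i\beta_i-\tfrac12\beta_i^2-\lambda\psi_p(\beta_i)\big),\tag{10}$$
where the contribution $J_\lambda$ of the first three coordinates satisfies
$$J_\lambda\le\sum_{i=1}^2\big(v_ih_i-\tfrac12h_i^2+\lambda\psi_p(h_i)\big)+v_3s\sqrt{2W}+(\lambda\omega-W)s^2.\tag{11}$$
Equality holds in (11) at the decoy $(0,0,M)$, where $s=1$ and $h_1=h_2=0$.

**Lemma 7 (The constrained solution is accurate).** *For this design, $\mathbb E\,\mathcal E(\beta_c^*)\lesssim1$.*

*Proof:* The form of the $\chi_1^2$ density gives $\mathbb P(v_i^2>t^2+u)\le e^{-u/2}Q(t)$ for $u\ge0$. By (8), $\mathbb Ee^{\Gamma_{\lambda_0}(v_i)/4}\le1+Q(t)$. Hence $\sum_{i\ge4}\Gamma_{\lambda_0}(v_i)>8k$ has probability at most $e^{-k}$. By (7), the event
$$\|v\|_\infty\le3\sqrt\Lambda,\qquad\sum_{i\ge4}\Gamma_{\lambda_0}(v_i)\le8k$$
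has probability at least $1-n^{-3}$. It suffices to work on this event.

Let $\beta=\beta_c^*$. Since $\varphi(\beta)\le\varphi(\beta_o)$ and $F_p(\beta)\le F_p(\beta_o)$, the quantity (10) is nonnegative at $\lambda=\lambda_0$. In (11), the sum is $O(\Lambda)$, the coefficient of $s^2$ is $-Kk$, and
$$v_3s\sqrt{2W}\le\tfrac12Kks^2+v_3^2(t^2+1).$$
Therefore $\frac12Kks^2\le8k+O(\Lambda^2)\le9k$, that is, $s^2\le18/K$.

Feasibility and (2) now give
$$\sum_{i\ge3}|\beta_i|^p\le\sum_{i=1}^2(Ma_i)^{p-1}|h_i|+(1+\varepsilon)M^p|s|.$$
By the choice of $K$, the last term is at most $\frac12|\beta_3|^p$ and can be absorbed on the left. The left side is also at most $pc\lesssim M^p$. Hence it is $O(M^p\min\{1,\|h\|/M\})$, and (2) yields
$$\sum_{i\ge3}|h_i|\le\sum_{i\ge3}|\beta_i|\lesssim M^{1-q}\|h\|^q\le M^{1-q}(1+\|h\|^2).\tag{12}$$
Since $q-1\ge1-p$ and $M\gtrsim k$, (7) shows that $\sqrt\Lambda\,M^{1-q}\to0$. Substituting (12) into (3) gives
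$$\tfrac12\|h\|^2\le\sqrt{v_1^2+v_2^2}\,\|h\|+o(1)(1+\|h\|^2).$$
Thus $\|h\|^2\lesssim1+v_1^2+v_2^2$, which proves the lemma. $\Box$

**Lemma 8 (No penalized solution is accurate).** *With probability tending to one, every point of the $\mathcal L$-path has $\mathcal E(\beta)\gtrsim kt^2$.*

*Proof:* Since $t\ge1$, the Mills ratio bounds give $Q(t+2/t)\gtrsim Q(t)$. With probability tending to one, therefore, $\|v\|_\infty\le3\sqrt\Lambda$ and at least a constant multiple of $k$ indices $i\ge4$ have $|v_i|>t+2/t$. On this event, let $\beta$ solve $(\mathcal L_\lambda^p)$, and write $\lambda=\nu\lambda_0$. The vector $\beta$ maximizes $J_\lambda$ and each summand of (10) separately.

*Case 1: $\nu\le1+2/t^2$.* Then $\tau(\lambda)\le t+2/t$. By (9), each of the indices above has $|h_i|=|\beta_i|\gtrsim t$. Hence $\mathcal E(\beta)\gtrsim kt^2$.

*Case 2: $\nu>1+2/t^2$.* Since $t\ge1$,
$$\lambda\omega-W=Kk\big((\nu-1)t^2-1\big)\ge Kk\nu/3.$$
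Suppose that $\mathcal E(\beta)\le W/2$. Then $|s|\le1/2$ and $|h_1|,|h_2|\le\sqrt W$. Comparing (11) with its value at the decoy gives
$$\tfrac34(\lambda\omega-W)\le\tfrac12(v_1^2+v_2^2)+2\lambda\psi_p(\sqrt W)+\tfrac32|v_3|\sqrt{2W}.$$
Dividing by $\nu\ge1$, we get
$$k\lesssim\Lambda+t^2k^{p/2}+t\sqrt{\Lambda k}\lesssim\Lambda\sqrt k.$$
This contradicts (7) for large $n$. Hence $\mathcal E(\beta)>W/2\gtrsim kt^2$. $\Box$

### D. Proof of Theorem 2

If $m=n$, the upper bound follows from $R_{\mathcal L}\le n$. If $m<n$, it follows from Lemma 6 and (7). For the design of Section IV-C, Lemma 7 gives $R_{\mathcal P}\lesssim1$, and Lemma 8 gives
$$R_{\mathcal L}\ge D_{\mathcal L}\gtrsim kt^2\asymp m\log(en/m).\qquad\Box$$

**Remark 1 (Tuning from the data).** The polynomial gap does not depend on knowing $F_p(\beta_o)$. Rescale the design above, by a bounded factor, so that (1) holds. With $T_0:=\sqrt{6\Lambda}$, let $\tilde\beta$ minimize
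$$\varphi(\beta)+2\sum_i\min\{T_0|\beta_i|,T_0^2\}$$
over the $\mathcal P$-path. This rule uses only $X$, $y$ and the noise level. Comparing $\tilde\beta$ with $\beta=\beta_c^*$, and using Lemma 1(b) with $H=\emptyset$ together with subadditivity of the summands, gives
$$\mathcal E(\tilde\beta)\lesssim\mathcal E(\beta)+Z+\sum_i\min\{T_0|\beta_i|,T_0^2\}.$$
By Lemma 7 and (12), the right side has mean $O(\log n)$.

## V. Conclusion

We have measured the statistical value of the part of the constrained path that the penalized path omits. The findings are as follows.

1. *Well-conditioned designs:* the price of penalization has order $\log n$ for $p\le1/2$ and $(\log n)^{2-2p}$ for $p>1/2$. This order is attained on every such design, including orthogonal ones (Theorem 1).
2. *Range of the effect:* on these designs, penalization loses at most a constant factor once $D_{\mathcal P}\gtrsim\log n$. Below that level, the whole trade-off in Theorem 1 is sharp.
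3. *Ill-conditioned designs:* the price has order $m\log(en/m)$ with $m=\min\{n,\kappa^{p/(2-p)}\}$. For every $p<1$ it reaches the largest possible order, $n$ (Theorem 2).
4. *Tuning:* the lower bounds hold for the best point of the whole $\mathcal L$-path, so no rule for choosing $\lambda$ avoids them. Such bounds are impossible for $p=1$.

Three questions remain open. When $\kappa$ grows but stays below the threshold of Theorem 2, Lemma 6 shows that the price is polylogarithmic, but we have not determined its order. The upper bound of Theorem 2 is proved against deterministic $c$, and we do not know whether $R_{\mathcal P}$ can be replaced there by $D_{\mathcal P}$. Finally, we have not treated underdetermined designs, where a restricted isometry assumption would be the natural substitute for (1).
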